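\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\NR}{\vec{\mathcal{N}}_R}
\newcommand{\NL}{\vec{\mathcal{N}}_{\mathcal{L}}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Frequency-Domain Stability Method\\ for Reset Elements of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reset controllers are tuned on frequency responses, and it is desirable to certify their stability from the same data. The Nyquist Stability Vector test does so for a first order reset element and a rational plant. This paper extends it to an element of any order, whose state is multiplied by $\gamma\in(-1,1)$ at zeros of its input, and to strictly proper plants which may contain delays. The element and the plant are each represented by a curve in $\R^5$. If the base linear loop is exponentially stable and a hyperplane through the origin properly separates the curves, then every solution is bounded by a fading-memory supremum of the base linear response. For finite-dimensional plants this gives exponential input-to-state stability, without a dwell time. For minimal finite-dimensional plants with a stable base loop, separation is equivalent to the existence of a non-strict quadratic Lyapunov function, and all five coordinates are needed for this equivalence. The test thus contains the $H_\beta$ condition, and an example shows that the inclusion is strict. A variant with a strict inequality covers shaping filters, contractive reset matrices and several reset elements.
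\end{abstract}

\section{Introduction}\label{sec:1}

A reset element is a linear filter whose state is reduced whenever a trigger signal vanishes. Since Clegg's integrator \cite{clegg}, such elements have been used to ease the trade-offs of linear feedback, notably in precision motion control. Common choices are the Proportional Clegg Integrator (PCI) and the Generalized First and Second Order Reset Elements (GFORE and GSORE) \cite{book,DAH23}.

Resetting can destabilize a stable linear loop, so a separate stability analysis is required. The standard tool is the $H_\beta$ condition \cite{beker,book}, which characterizes quadratic stability. For an element of order $m$ it asks for $m(m+3)/2$ parameters which make an $m\times m$ transfer matrix strictly positive real. Other approaches use passivity \cite{carrasco}, Lyapunov functions with time regularization \cite{nesic}, or scaled graphs \cite{eijnden,krebbekx}. Delays have been treated through matrix inequalities, which need a parametric model \cite{book,mercader}. Input-to-state stability (ISS) has recently been derived from $H_\beta$-type hypotheses for a reset sliding mode architecture \cite{zhang}.

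The closest earlier work is that of Dastjerdi, Astolfi and HosseinNia \cite{DAH20}. For first order elements they replaced the search for parameters by an angle test on a planar curve, the Nyquist Stability Vector (NSV), and deduced uniform bounded-input bounded-state (UBIBS) stability. In \cite{DAH23} they added a shaping filter and treated the GSORE by a constrained nonlinear optimization. Hosseini and HosseinNia \cite{HH25} extended the first order test to parallel architectures, and pointed out that the earlier derivation does not apply to elements with feedthrough. Several restrictions remain. These tests stop at order two. Their proofs are finite-dimensional, and \cite{HH25} handles delay by Pad\'e approximation. The UBIBS statements of \cite{DAH23,HH25} concern Bohl inputs and, with a shaping filter, assume a dwell time. Finally, the $H_\beta$ condition cannot hold when the element contains an integrator and the plant has relative degree two or more.

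In this paper an NSV is constructed whose dimension does not depend on the order of the element. Its test consists of scalar inequalities, linear in five unknowns. The results, all of which assume a stable base linear system and a strictly proper linear part, are as follows.
\begin{itemize}
\item For the reset law $x_r\mapsto\gamma x_r$, $|\gamma|<1$, triggered by the input of the element, the test bounds every solution in terms of the base linear response (Theorem \ref{T1}). The plant may be irrational, the inputs need only be measurable and locally bounded, and the resets may accumulate.
\item For the same law and a minimal finite-dimensional plant, the test holds exactly when there is a non-strict quadratic Lyapunov function. No proper subspace of the five unknowns has this property for all orders (Theorem \ref{T2}).
\item A strict version applies to several elements with their own triggers and contractive reset matrices, and contains the corresponding $H_\beta$ condition (Theorem \ref{T3}).
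\end{itemize}
Theorem \ref{T1} contains the GFORE case of the main theorem of \cite{DAH20}. The PCI case of that theorem does not hold as stated, as Example \ref{X3} shows. Two known ideas are used. Storage functions are obtained from polynomial spectral factors, as in \cite{WT}. A structured Lyapunov function is split by a neutral supply rate, as is done for additive functions in \cite{meissen,jokic}. Here the two parts of the function share the error signal, which brings its derivative into the supply rate.

Section \ref{sec:2} describes the loop, Section \ref{sec:3} contains the results and their proofs, Section \ref{sec:4} gives examples, and Section \ref{sec:5} concludes.

\section{Problem formulation}\label{sec:2}

The reset element has state $x_r\in\R^m$, $m\ge1$, scalar input $e$ and scalar output $u$:
\begin{equation}\label{E-el}
\dot x_r=A_rx_r+B_re,\qquad u=C_rx_r+D_re,\qquad x_r(t_k^+)=\gamma x_r(t_k).
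\end{equation}
The realization is minimal, and $C_R(s)=C_r(sI-A_r)^{-1}B_r+D_r$. The plant and all linear controllers form the linear part
\begin{equation}\label{E-lin}
e(t)=f(t)-\int_0^t\ell(t-s)u(s)\,ds .
\end{equation}
The signal $f$ is measurable and locally bounded. It collects the reference, the disturbances and the initial condition of the linear part. The kernel $\ell$ is real and non-zero, with $\ee^{-\sigma t}\ell\in L^2(0,\infty)$ for some $\sigma$. This is what strictly proper means in this paper. Its Laplace transform is $\cL(s)$. The linear part is called finite-dimensional if
\begin{equation}\label{E-fd}
\dot\zeta=A\zeta+Bu+B_dd,\qquad e=r-C\zeta .
\end{equation}
In that case let
\[
x=\begin{bmatrix}x_r\\ \zeta\end{bmatrix},\qquad
\bar A=\begin{bmatrix}A_r&-B_rC\\ BC_r&A-BD_rC\end{bmatrix},\qquad
\bar A_\rho=\begin{bmatrix}\gamma I&0\\0&I\end{bmatrix}.
\]

A \emph{solution} on $[0,T^*)$, $T^*\le\infty$, consists of locally bounded signals and an at most countable set of distinct reset instants $t_k$ such that \eqref{E-lin} holds, $u=C_rx_r+D_re$, and
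\[
x_r(t)=x_r(0)+\int_0^t(A_rx_r+B_re)\,ds+\sum_{t_k<t}a_k,\qquad a_k=(\gamma-1)x_r(t_k),\qquad e(t_k)=0,
\]
with an absolutely convergent sum. A zero of $e$ need not be a reset instant, and the $t_k$ may accumulate. Thus the usual reset law, its time regularizations and continuations past Zeno times are all included. The results hold for every solution. Existence and uniqueness are not addressed.

The \emph{base linear response} $(x_r^0,e^0)$ is the solution without resets which has the same $x_r(0)$ and $f$. For $f=0$ write it as $x_r^0=g(t)x_r(0)$, $e^0=h(t)x_r(0)$, so that $g(0)=I$ and $h(0)=0$. By linearity and uniqueness for Volterra equations, every solution satisfies
\begin{equation}\label{E-sup}
x_r(t)=x_r^0(t)+\sum_{t_k<t}g(t-t_k)a_k,\qquad e(t)=e^0(t)+\sum_{t_k<t}h(t-t_k)a_k .
\end{equation}

\begin{definition}\label{D1}
The base linear system is \emph{stable}, with rate $\alpha>0$, if $\ee^{\alpha t}g$ and $\ee^{\alpha t}h$ are bounded, $h$ is locally absolutely continuous, and $\ee^{\alpha t}\dot h\in L^2(0,\infty)$.
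\end{definition}

This holds for \eqref{E-fd} if $\bar A$ is Hurwitz. For a strictly proper rational plant with an input delay, the base loop is a retarded equation, and it holds if all characteristic roots have negative real part \cite{hale}.

Let hats denote Laplace transforms and let $v=C_rg+D_rh$. Then $\hat h=-\cL\hat v$ and $v(0)=C_r\neq0$. Hence, for a stable base linear system, $\cL$ extends meromorphically to $\Re s>-\alpha$, and $\cL(j\omega)$ is defined apart from isolated poles. The problem is to establish stability of \eqref{E-el}--\eqref{E-lin} from $C_R(j\omega)$ and $\cL(j\omega)$.

\section{Frequency-domain stability analysis}\label{sec:3}

\begin{definition}\label{D2}
The Nyquist Stability Vectors of the reset element and of the linear part are
\begin{align*}
\NR(\omega)&=\big[\,|C_R|^2,\ \ \Re C_R,\ \ \omega\Im C_R,\ \ 1,\ \ \omega^2\,\big]^T,\\
\NL(\omega)&=\big[\,1,\ \ -\Re\cL,\ \ \omega\Im\cL,\ \ |\cL|^2,\ \ \omega^2|\cL|^2\,\big]^T .
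\end{align*}
The transfer functions are evaluated at $j\omega$, $\omega>0$, and their poles are excluded.
\end{definition}

\begin{definition}\label{D3}
The loop is \emph{separated} if there is $\xi\in\R^5$ such that
\begin{equation}\label{E-sep}
\xi\cdot\NR(\omega)\ge0\quad\text{and}\quad \xi\cdot\NL(\omega)\le0\qquad\text{for all }\omega,
\end{equation}
and at least one of the two inequalities is strict at some frequency.
\end{definition}

\begin{remark}
By \cite[Thms.~11.1 and 11.3]{rock}, the loop is separated if and only if the origin is not in the relative interior of the convex hull of all vectors $\NR(\omega)$ and $-\NL(\omega)$. On a frequency grid the search for $\xi$ is a linear program. There are no additional conditions at $\omega=0$ or $\omega=\infty$. If $\xi_3=\xi_5=0$, then \eqref{E-sep} says that a circle or a line separates the Nyquist plots of $C_R$ and $-1/\cL$.
\end{remark}

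\begin{remark}\label{R2}
With $L=\cL C_R$, the planar NSV of \cite{DAH20} has components $\mathcal N_\chi=|L|^2+\Re L$ and $\mathcal N_\Upsilon=\Re(L\overline{C_R})+\Re C_R$. The Type I and Type II conditions of that paper provide scalars $\beta,\rho$ with $\beta\mathcal N_\chi+\rho\mathcal N_\Upsilon>0$ for all $\omega$. For the GFORE $C_R=\omega_r/(s+\omega_r)$, take $\xi=[-\rho,\ \rho+\beta,\ -\beta/\omega_r,\ -\beta,\ 0]^T$. Substitution gives
\[
\xi\cdot\NR=0,\qquad \xi\cdot\NL=-(\beta\mathcal N_\chi+\rho\mathcal N_\Upsilon)/|C_R|^2<0 .
\]
Hence these loops are separated.
\end{remark}

Real quadratic forms are extended to complex arguments by $F(p+jp')=F(p)+F(p')$, which preserves inequalities between forms. Let
\[
\Pi_\xi(u,e,\dot e)=\xi_1u^2+\xi_2ue+\xi_3u\dot e+\xi_4e^2+\xi_5\dot e^2 .
\]
Then $\xi\cdot\NR=\Pi_\xi(C_R,1,j\omega)$ and $\xi\cdot\NL=\Pi_\xi(1,-\cL,-j\omega\cL)$. A term in $e\dot e$ would contribute to neither. The following classical fact (see \cite{WT}) turns such inequalities into storage functions. Write $\partial=d/dt$.

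\begin{lemma}\label{L1}
Let $\Phi$ be a real quadratic form in $(q,\dots,q^{(n)})$, $n\geq1$, whose symbol $\phi(\omega)=\Phi(1,j\omega,\dots,(j\omega)^n)$ is non-negative. Then there are a quadratic form $V$ in $(q,\dots,q^{(n-1)})$ and a real polynomial $\psi$ of degree at most $n$ such that $\dot V=\Phi-(\psi(\partial)q)^2$ identically. If $\phi\not\equiv0$, then $\psi$ can be chosen so that $q=0$ is the only exponentially decaying solution of $\psi(\partial)q=0$.
\end{lemma}

\begin{proof}
The polynomial $\phi$ is even and non-negative. Hence $\phi=|\psi(j\omega)|^2$ for a real $\psi$ which is zero or has no roots in $\Re s<0$. This gives the last claim. Modulo derivatives of forms in $(q,\dots,q^{(n-1)})$, one has $q^{(i)}q^{(i+1)}\equiv0$, and $q^{(i)}q^{(l)}\equiv-q^{(i+1)}q^{(l-1)}$ for $l\ge i+2$. Thus $\Phi-(\psi(\partial)q)^2=\dot V+\sum_ic_i(q^{(i)})^2$ for some $V$ and $c_i$. The left side and $\dot V$ have zero symbol, so $\sum_ic_i\omega^{2i}\equiv0$ and all $c_i$ vanish.
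\end{proof}

The main result can now be stated.

\begin{theorem}\label{T1}
Consider the reset control system \eqref{E-el}--\eqref{E-lin} with $|\gamma|<1$ and any order $m$. Suppose that
\begin{itemize}
\item the base linear system is stable, with rate $\alpha$;
\item the loop is separated.
\end{itemize}
Then there are $K>0$ and $\lambda\in(0,\alpha)$ such that every solution satisfies, for all $t<T^*$,
\begin{equation}\label{E-main}
|x_r(t)|+|e(t)|+\sum_{t_k<t}\ee^{-\alpha(t-t_k)}|a_k|\le K\sup_{0\le s\le t}\ee^{-\lambda(t-s)}w(s),
\end{equation}
where $w=|x_r^0|+|e^0|$. If the linear part is \eqref{E-fd} and $\bar A$ is Hurwitz, then the system is exponentially ISS, hence UBIBS stable: for some $K',\lambda'>0$,
\begin{equation}\label{E-iss}
|x(t)|\le K'\ee^{-\lambda' t}|x(0)|+K'\sup_{0\le s\le t}\big(|r(s)|+|d(s)|\big).
\end{equation}
\end{theorem}

\begin{proof}
The argument has five steps.
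\begin{itemize}
\item Step 1: A storage function is constructed for the reset element.
\item Step 2: The energy injected by any family of jumps is shown to be non-negative.
\item Step 3: The reset law is used to bound the weighted sum of the squared jumps.
\item Step 4: The total size of the jumps is bounded by the sum of their squares.
\item Step 5: The two bounds are combined.
\end{itemize}
Step 4 replaces both a dwell time and strict dissipation between resets.

A \emph{family} $b$ consists of distinct times $t_k$ in a bounded subset of $[0,\infty)$ and vectors $b_k\in\R^m$ with $\sum_k|b_k|<\infty$. With $I_n=[n,n+1)$, put
\[
(F*b)(t)=\sum_{t_k<t}F(t-t_k)b_k,\qquad M_n=\sum_{t_k\in I_n}|b_k|,\qquad \|b\|^2=\sum_{n\ge0}M_n^2 .
\]
The letter $c$ denotes constants which depend only on the system, $\alpha$ and $\xi$. If $t\in I_n$ and $t_i\in I_l$, then $t-t_i\ge n-l-1$. Grouping terms by unit intervals and applying Young's inequality for sequences therefore gives
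\begin{align}
\sum_{t_i<t_k}|b_k|\,|F(t_k-t_i)|\,|b_i|&\le c\,\|b\|^2\sup_{t\ge0}|\ee^{\alpha t/2}F(t)|,\label{E-Y1}\\
\|F*b\|_{L^2}&\le c\,\|b\|\,\|\ee^{\alpha t/2}F\|_{L^2}.\label{E-Y2}
\end{align}

\emph{Step 1.} Write $C_R=\mathsf n_R/\mathsf d_R$ with $\mathsf d_R$ monic of degree $m$. The reset law does not depend on the coordinates, so the controllable canonical form may be used. Between jumps,
\[
x_r=(q,\dots,q^{(m-1)}),\qquad e=\mathsf d_R(\partial)q,\qquad u=\mathsf n_R(\partial)q .
\]
Thus $\Pi_\xi(u,e,\dot e)$ is a form in $(q,\dots,q^{(m+1)})$, with symbol $|\mathsf d_R(j\omega)|^2\,\xi\cdot\NR\ge0$. Since $(x_r,e)$ and $(q,\dots,q^{(m)})$ determine each other linearly, Lemma \ref{L1} gives
\begin{equation}\label{E-V}
V=x_r^T\rho x_r+2x_r^T\beta e+\delta e^2,\qquad \dot V=\Pi_\xi(u,e,\dot e)-(\psi(\partial)q)^2,
\end{equation}
with $\rho=\rho^T$, $\beta\in\R^m$ and $\delta\in\R$. The identity holds between jumps whenever $e$ is absolutely continuous.

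\emph{Step 2.} Let $H=\rho g+\beta h$ and
\[
E(b)=\sum_kb_k^T\rho b_k+2\sum_{t_i<t_k}b_k^TH(t_k-t_i)b_i .
\]
For a finite family let $\tilde x=g*b$, $\tilde e=h*b$ and $\tilde u=C_r\tilde x+D_r\tilde e$. These signals solve the base linear equations with $f=0$, except that $\tilde x$ jumps by $b_k$ at $t_k$. Since $h(0)=0$, the signal $\tilde e$ is absolutely continuous and starts at zero, and its derivative is in $L^2$. The function $V(\tilde x,\tilde e)$ starts at zero and tends to zero, and its jumps add up to $E(b)$. If $U$ is the Fourier transform of $\tilde u$, then that of $\tilde e$ is $-\cL U$. By \eqref{E-V} and Parseval's identity,
\begin{equation}\label{E-E}
E(b)=\int_0^\infty(\psi(\partial)q)^2dt-\frac1{\pi}\int_0^\infty\xi\cdot\NL(\omega)\,|U(\omega)|^2d\omega\ \ge\ 0,
\end{equation}
where the first integrand is evaluated between jumps. As $H$ is bounded, $E(b)\ge0$ extends to all families by truncation.

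Moreover $\rho>0$. Indeed, for a single jump $b_1$ at time zero, $E(b)=b_1^T\rho b_1$. If this is zero, then both integrals in \eqref{E-E} vanish. If $\xi\cdot\NR\not\equiv0$, Lemma \ref{L1} gives $q\equiv0$, so $b_1=0$. Otherwise $\xi\cdot\NL<0$ on an interval, and the analytic function $U$ vanishes on it. Then $\tilde u=\tilde e=0$, and $b_1=0$ by observability. Write $|y|_\rho=(y^T\rho y)^{1/2}$.

\emph{Step 3.} Fix a solution, a time $T<T^*$ and $\eps\in(0,\alpha/4]$. Let $a$ be the family of its jumps with $t_k<T$, and put
\[
b_k=\ee^{\eps t_k}a_k,\qquad \Delta=\sum_k|b_k|^2,\qquad W_n=\sup_{t\in I_n\cap[0,T]}\ee^{\eps t}w(t),\qquad W^2=\sum_nW_n^2,
\]
with $W_n=0$ for $n>T$. Let $\sigma_k=a_k^T\rho a_k+2a_k^T(H*a)(t_k)$. By \eqref{E-sup} and $e(t_k)=0$,
\[
\sigma_k=|x_r(t_k^+)|_\rho^2-|x_r(t_k)|_\rho^2-2a_k^T\big(\rho x_r^0(t_k)+\beta e^0(t_k)\big)\le-\kappa|a_k|^2+c\,|a_k|\,w(t_k).
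\]
The constant $\kappa$ is positive because $\rho>0$ and $|\gamma|<1$. On the other hand,
\[
\sum_k\ee^{2\eps t_k}\sigma_k=E(b)+2\sum_{t_i<t_k}b_k^T\big(\ee^{\eps(t_k-t_i)}-1\big)H(t_k-t_i)b_i .
\]
Since $\ee^{\eps t}-1\le\eps t\,\ee^{\alpha t/4}$, inequality \eqref{E-Y1} bounds the modulus of the last sum by $c\eps\|b\|^2$. Together with $\sum_nM_nW_n\le\|b\|W$, this gives
\begin{equation}\label{E-bal}
\kappa\Delta+E(b)\le c\eps\|b\|^2+c\|b\|W .
\end{equation}

\emph{Step 4.} Let $J\subset[0,T)$ be a right-open interval of length at most one which contains a reset instant $s$. For $s\le t\le\sup J$,
\[
|x_r(t)|_\rho+(1-|\gamma|)\sum_{s\le t_k<t}|x_r(t_k)|_\rho\le|x_r(s)|_\rho+c\int_s^t\big(|x_r|_\rho+|e|\big).
\]
This holds because the increment of a norm is at most the integral of the norm of the velocity plus the sum of the increments at the jumps. For infinitely many jumps, apply this fact to the function which retains only finitely many $a_k$, and pass to the limit by dominated convergence. Now $|a_k|$ and $|x_r(t_k)|_\rho$ are comparable. Apply Gronwall's inequality, and let $s$ tend to the infimum of the reset instants in $J$. The result is
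\begin{equation}\label{E-cell}
\sum_{t_k\in J}|a_k|\le c\Big(\sup_{t_k\in J}|a_k|+\int_J|e|\Big).
\end{equation}

Divide each $I_n$ into $N$ cells of length $1/N$, and intersect the cells with $[0,T)$. If a cell $J$ contains a reset instant $s$, then $e(s)=0$, and \eqref{E-sup} gives
\[
|e(t)|\le w(t)+w(s)+N^{-1/2}\|\dot h*a\|_{L^2(J)},\qquad t\in J .
\]
Let $y=\ee^{\eps t}(\dot h*a)=(\ee^{\eps t}\dot h)*b$. The weight $\ee^{\eps t}$ varies on $I_n$ by a factor of at most $\ee^{\alpha/4}$. Hence \eqref{E-cell} gives, for every cell $J\subset I_n$,
\[
\sum_{t_k\in J}|b_k|\le c\Big(\big(\textstyle\sum_{t_k\in J}|b_k|^2\big)^{1/2}+N^{-1}W_n+N^{-3/2}\|y\|_{L^2(J)}\Big).
\]
Summing over the $N$ cells and using the Cauchy--Schwarz inequality yields
\[
M_n^2\le c\Big(N\sum_{t_k\in I_n}|b_k|^2+W_n^2+N^{-2}\|y\|^2_{L^2(I_n)}\Big).
\]
By \eqref{E-Y2}, $\|y\|_{L^2}\le c\|b\|$. Therefore $\|b\|^2\le c(N\Delta+W^2+N^{-2}\|b\|^2)$, where $c$ does not depend on $N$ or $\eps$. Since $\|b\|$ is finite, fixing $N$ large gives
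\begin{equation}\label{E-coer}
\|b\|^2\le c(\Delta+W^2).
\end{equation}

\emph{Step 5.} By \eqref{E-bal}, \eqref{E-coer} and $E(b)\ge0$, one has $\|b\|^2\le c(\eps\|b\|^2+\|b\|W+W^2)$. Fix $\eps$ with $c\eps\le1/2$. Then $\|b\|\le cW$. Let $\lambda=\eps/2$ and $S=\sup_{s\le T}\ee^{-\lambda(T-s)}w(s)$. For $t\le T$ one has $\ee^{\eps t}w(t)\le S\ee^{\eps T}\ee^{-\lambda(T-t)}$, so $W\le cS\ee^{\eps T}$. By the Cauchy--Schwarz inequality,
\[
\sum_{t_k<T}\ee^{-\alpha(T-t_k)}|a_k|=\ee^{-\eps T}\sum_{t_k<T}\ee^{-(\alpha-\eps)(T-t_k)}|b_k|\le c\,\ee^{-\eps T}\|b\|\le cS .
\]
With \eqref{E-sup}, this proves \eqref{E-main}. In the case \eqref{E-fd}, decrease $\alpha$ so that $|\ee^{\bar At}|\le c\ee^{-\alpha t}$. The state differs from the base linear state by $\sum_{t_k<t}\ee^{\bar A(t-t_k)}[a_k^T\ \,0]^T$. Both the base linear state and $w$ satisfy a bound of the form \eqref{E-iss} with rate $\alpha$. Hence \eqref{E-main} gives \eqref{E-iss}.
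\end{proof}

The next result shows that the passage to five coordinates loses no quadratic Lyapunov function, and that none of the coordinates is redundant.

\begin{theorem}\label{T2}
Consider loops with $|\gamma|<1$ and linear part \eqref{E-fd}, where $(A,B,C)$ is minimal and $\bar A$ is Hurwitz.
\begin{enumerate}[(i)]
\item Such a loop is separated if and only if there is $P=P^T>0$ with
\begin{equation}\label{E-P}
\bar A^TP+P\bar A\le0,\qquad x^T(\bar A_\rho^TP\bar A_\rho-P)x\le0\quad\text{whenever }C\zeta=0 .
\end{equation}
\item For every proper subspace $\mathcal S\subset\R^5$, some such loop is separated, but not by any $\xi\in\mathcal S$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Separation gives $P$.} Write $\cL=\mathsf n/\mathsf d$ in controllable canonical form, so that $u=\mathsf d(\partial)q_2$ and $e=-\mathsf n(\partial)q_2$. Lemma \ref{L1}, applied to $-\Pi_\xi$, gives a form $V_2(\zeta)$ with $\dot V_2=-\Pi_\xi-(\psi_2(\partial)q_2)^2$. With $V$ from \eqref{E-V}, define $x^TPx=V(x_r,-C\zeta)+V_2(\zeta)$. Along $\dot x=\bar Ax$ its derivative is $-(\psi(\partial)q)^2-(\psi_2(\partial)q_2)^2$. Integration over $[0,\infty)$ gives $P\ge0$. If $x(0)^TPx(0)=0$, then both squares vanish identically. One of the two symbols is non-zero, so $q\equiv0$ or $q_2\equiv0$. In either case $u=e=0$, and $x(0)=0$ by observability. Thus $P>0$. Its upper left block is $\rho$, and a reset with $C\zeta=0$ changes $x^TPx$ by $(\gamma^2-1)x_r^T\rho x_r\le0$.

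\emph{Step 2: $P$ gives separation.} If $\cL=l_1/(s+l_0)$, take $\xi$ from the form $(\dot e+l_0e+l_1u)^2$. Then $\xi\cdot\NL=0$ and $\xi\cdot\NR=|j\omega+l_0+l_1C_R|^2\not\equiv0$. Assume now that $\dim\zeta\ge2$, and let $P$ have blocks $\rho,P_{12},P_{22}$. The reset inequality reads
\[
(\gamma^2-1)x_r^T\rho x_r+2(\gamma-1)x_r^TP_{12}\zeta\le0\qquad\text{for all }x_r\text{ and all }\zeta\in\ker C .
\]
It forces $P_{12}=-\beta C$ for some $\beta\in\R^m$. Treating the arguments as independent variables, define
\begin{align*}
F_1(x_r,e,\dot e)&=2(\rho x_r+\beta e)^T(A_rx_r+B_re)+2x_r^T\beta\dot e,&\pi_1(x_r,e,\dot e)&=(C_rx_r+D_re,\ e,\ \dot e),\\
F_2(\zeta,u)&=2\zeta^TP_{22}(A\zeta+Bu),&\pi_2(\zeta,u)&=(u,\ -C\zeta,\ -CA\zeta-CBu).
\end{align*}
The pairs $(y_1,y_2)$ with $\pi_1y_1=\pi_2y_2$ are parametrized by $x$, and on them $F_1+F_2=2x^TP\bar Ax\le0$. Both maps are onto $\R^3$, since $C_r\ne0$ and the rows $C$, $CA$ are independent. Hence
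\[
\Pi(p)=\sup\{F_1(y_1):\ \pi_1y_1=p\}
\]
is finite for all $p$. It is a quadratic form, namely a generalized Schur complement. By construction, $Q_1=\Pi\circ\pi_1-F_1$ and $Q_2=-\Pi\circ\pi_2-F_2$ are positive semidefinite. Let $\xi$ collect the coefficients of $\Pi$ other than that of $e\dot e$. As derivatives of quadratic forms, $F_1$ and $F_2$ vanish at the respective phasors
\[
\big((j\omega I-A_r)^{-1}B_r,\ 1,\ j\omega\big)\qquad\text{and}\qquad\big((j\omega I-A)^{-1}B,\ 1\big).
\]
There $Q_1=\xi\cdot\NR$ and $Q_2=-\xi\cdot\NL$, which proves \eqref{E-sep}. By controllability, each set of phasors spans its space. If neither inequality were ever strict, then $Q_1=Q_2=0$, and so $\bar A^TP+P\bar A=0$. This is impossible for $P>0$ and $\bar A$ Hurwitz.

\emph{Step 3: Five coordinates are needed.} For $\mu_1>|\mu_3|$ and $\mu_4>|\mu_2|$, put $X=\dot e+\mu_1e+\mu_2u$ and $Y=\mu_3e+\mu_4u$. Up to a term in $e\dot e$, the form $X^2-Y^2$ equals $\Pi_{\xi^*}$, where
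\[
\xi^*=[\mu_2^2-\mu_4^2,\ \ 2(\mu_1\mu_2-\mu_3\mu_4),\ \ 2\mu_2,\ \ \mu_1^2-\mu_3^2,\ \ 1]^T .
\]
These five polynomials are linearly independent, so the $\mu_i$ can be chosen with $\xi^*\notin\mathcal S$. For $n\ge2$ let $\Theta_n=\big(\frac{1-s}{1+s}\big)^n$ and $\theta_n=\frac{1-1/n}{1+s/n}\Theta_n$. Define the element by $Y=\theta_nX$ and the linear part by $X=\Theta_nY$, that is,
\[
C_R=\frac{(s+\mu_1)\theta_n-\mu_3}{\mu_4-\mu_2\theta_n},\qquad \cL=\frac{\mu_2-\mu_4\Theta_n}{s+\mu_1-\mu_3\Theta_n}.
\]
Both are stable, $C_R$ is proper and non-constant, and $\cL$ is strictly proper and non-zero. Moreover,
\[
1+\cL C_R=\frac{\big(\mu_4(s+\mu_1)-\mu_2\mu_3\big)(1-\theta_n\Theta_n)}{(\mu_4-\mu_2\theta_n)(s+\mu_1-\mu_3\Theta_n)}
\]
has no zeros in $\Re s\ge0$. Hence minimal realizations give a Hurwitz $\bar A$. For $\dot e=j\omega e$, the map $(u,e)\mapsto(X,Y)$ is invertible and continuous in $\omega$. Since $|\theta_n|<1=|\Theta_n|$ on the imaginary axis, $\xi^*$ separates each of these loops.

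Suppose that each of them is also separated by a unit vector of $\mathcal S$, and let $\xi\in\mathcal S$ be a limit point of these vectors. Let $Q_\omega(X,Y)$ be the Hermitian form $\Pi_\xi(u,e,j\omega e)$. Given $\omega>0$ and $\varphi\in\R$, there are $\omega_n^\pm\to\omega$ with $\Theta_n(j\omega_n^\pm)=\ee^{\pm j\varphi}$ for large $n$. In the limit, \eqref{E-sep} gives
\[
0\le Q_\omega(1,\ee^{j\varphi})=Q_\omega(\ee^{-j\varphi},1)\le0 .
\]
As $\varphi$ is arbitrary, $Q_\omega=\vartheta(\omega)(|X|^2-|Y|^2)$ for some real $\vartheta(\omega)$. Setting $e=0$ gives $\xi_1=\vartheta(\omega)\xi_1^*$ with $\xi_1^*\ne0$, so $\vartheta$ is constant. Then $\xi=\vartheta\xi^*$ and $\xi\neq0$, which contradicts $\xi^*\notin\mathcal S$.
\end{proof}

\begin{remark}
The $H_\beta$ condition provides \eqref{E-P} with a strict first inequality \cite{beker,book}. Every loop in Theorem \ref{T2} which satisfies it is therefore separated, whatever its order. If separation fails, then no $P>0$ satisfies \eqref{E-P}. Instability is not claimed in that case.
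\end{remark}

Consider finally $p$ minimal single-input single-output elements. Element $i$ has state $x_{r,i}$, input $e_i$ and output $u_i$, and it may jump to $A_{\rho,i}x_{r,i}$ when its trigger $z_i$ vanishes. With stacked signals, the linear part is $e=f-\ell*u$, $z=f_z-\ell_z*u$. The $p\times p$ kernels and the free terms satisfy the same integrability and boundedness assumptions as in \eqref{E-lin}. A shaping filter $C_s$ corresponds to $p=1$ and $\cL_z=C_s\cL$.

Solutions are defined as before, and $a_k$ is the stacked jump. The response of $z$ to a jump is $h_z$, and Definition \ref{D1} is now required of both $h$ and $h_z$. Since $\hat v(s)$ has full row rank for large $s$, both $\cL$ and $\cL_z$ again extend meromorphically to $\Re s>-\alpha$.

\begin{theorem}\label{T3}
Let the base linear system be stable. Suppose that real quadratic forms $\Pi_1,\dots,\Pi_p$ on $\R^4$ satisfy the following conditions.
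\begin{enumerate}[(a)]
\item For each $i$ there is $V_i=x_{r,i}^T\rho_ix_{r,i}+2x_{r,i}^T\beta_iz_i+\delta_iz_i^2$, with $\rho_i>0$ and $A_{\rho,i}^T\rho_iA_{\rho,i}<\rho_i$, such that $\dot V_i\le\Pi_i(u_i,e_i,z_i,\dot z_i)$ for all values of $(x_{r,i},e_i,z_i,\dot z_i)$.
\item There is a continuous $\nu:[0,\infty)\to(0,\infty)$ such that
\[
\textstyle\sum_i\Pi_i(u_i,e_i,z_i,j\omega z_i)\le-\nu(\omega)(|u|^2+|e|^2)
\]
for all $u\in\mathbb C^p$ and all $\omega\ge0$ other than poles, where $e=-\cL(j\omega)u$ and $z=-\cL_z(j\omega)u$.
\end{enumerate}
Then \eqref{E-main} holds with $w=|x_r^0|+|e^0|+|z^0|$. For a finite-dimensional linear part with Hurwitz closed-loop matrix $\bar A$, so does \eqref{E-iss}. Moreover:
\begin{enumerate}[(i)]
\item If $A_{\rho,i}=\gamma_iI$ with $|\gamma_i|<1$, then condition (a) for element $i$ can be replaced by $\Pi_i(C_{R,i}(j\omega)e,e,z,j\omega z)\ge0$ for all $e,z\in\mathbb C$ and all $\omega$ other than poles.
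\item For a finite-dimensional linear part, forms satisfying (a) and (b) exist under the $H_\beta$ condition in its Lyapunov form: there is $P>0$ with $\bar A^TP+P\bar A<0$ and, for zero external inputs,
\[
x^TPx=\textstyle\sum_i\big(x_{r,i}^T\rho_ix_{r,i}+2x_{r,i}^T\beta_iz_i\big)+\zeta^TP_{22}\zeta,\qquad A_{\rho,i}^T\rho_iA_{\rho,i}<\rho_i .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Follow the proof of Theorem \ref{T1} with $V=\sum_iV_i$, block diagonal $\rho$ and $\beta$, and $H=\rho g+\beta h_z$. For finite families, Step 2 gives
\begin{equation}\label{E-E2}
E(b)\ge\frac1\pi\int_0^\infty\nu(\omega)\big(|U|^2+|\cL U|^2\big)d\omega .
\end{equation}
Let $\nu_\Omega=\min_{[0,\Omega]}\nu$. Splitting the spectrum of $h*b$ at $\Omega$ and using \eqref{E-Y2} for $\dot h$ gives
\[
\|h*b\|_{L^2}^2\le E(b)/\nu_\Omega+c\,\Omega^{-2}\|b\|^2 .
\]
This bound and $E(b)\ge0$ extend to all families by truncation.

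Step 3 is unchanged, because each element which jumps has $z_i(t_k)=0$ and strictly contracts its $\rho_i$-norm. Hence \eqref{E-bal} holds. Inequality \eqref{E-cell} holds for each element, with the contraction factor in place of $|\gamma|$. Apply it with $J=I_n\cap[0,T)$. Since $\ee^{\eps t}(h*a)=h*b+((\ee^{\eps t}-1)h)*b$, and the last term has $L^2$ norm at most $c\eps\|b\|$ by \eqref{E-Y2}, one obtains
\[
\|b\|^2\le c\big(\Delta+W^2+E(b)/\nu_\Omega+(\Omega^{-2}+\eps^2)\|b\|^2\big).
\]
Fix $\Omega$ large, bound $\Delta$ and $E(b)$ by \eqref{E-bal}, and then fix $\eps$ small. This gives $\|b\|\le cW$, and Step 5 applies.

For (i), use the Kalman--Yakubovich--Popov lemma in the following form \cite{yak}. Let $(\mathsf A,\mathsf B)$ be controllable, and let the real quadratic form $F$ satisfy $F((j\omega I-\mathsf A)^{-1}\mathsf Bv,v)\ge0$ for all complex $v$ whenever the inverse exists. Then some symmetric $X$ satisfies $2y^TX(\mathsf Ay+\mathsf Bv)\le F(y,v)$ for all $y,v$. With state $(x_{r,i},z_i)$ and input $(e_i,\dot z_i)$, this gives $V_i$. The derivation of \eqref{E-E2} does not use the sign of $\rho$. Applied to a single jump, it shows by observability that $\rho_i>0$. Hence also $\gamma_i^2\rho_i<\rho_i$.

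For (ii), let $F_{1,i}(y_i)$, where $y_i=(x_{r,i},e_i,z_i,\dot z_i)$, be the derivative of the $i$th summand. Let $F_2(\zeta,u)$ be the derivative of $\zeta^TP_{22}\zeta$. Let $\pi_{1,i}y_i$ and $\pi_{2,i}(\zeta,u)$ be the vector $(u_i,e_i,z_i,\dot z_i)$, computed from the element and from the linear part respectively. On the subspace where they agree for all $i$, the form $F_2+\sum_iF_{1,i}=2x^TP\bar Ax$ is negative definite. By Finsler's lemma there are $R,\eta>0$ such that, on the whole space,
\[
F_2+\sum_i\big(F_{1,i}-R\,|\pi_{1,i}y_i-\pi_{2,i}(\zeta,u)|^2\big)\le-\eta\Big(|\zeta|^2+|u|^2+\sum_i|y_i|^2\Big).
\]
In particular, $F_{1,i}-R|\pi_{1,i}y_i|^2$ is negative definite. Thus $\Pi_i(\mathsf p)=\max_y\big(F_{1,i}(y)-R|\pi_{1,i}y-\mathsf p|^2\big)$ is a quadratic form. It satisfies $F_{1,i}\le\Pi_i\circ\pi_{1,i}$, which is (a). Also $F_2+\sum_i\Pi_i\circ\pi_{2,i}\le-\eta(|\zeta|^2+|u|^2)$. At $\zeta=(j\omega I-A)^{-1}Bu$ the form $F_2$ vanishes and $|e|\le c|\zeta|$. This gives (b) with a constant $\nu$.
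\end{proof}

\section{Illustrative Examples}\label{sec:4}

\begin{example}[A Clegg integrator on a mechanical plant]\label{X1}
Let
\[
\cL=\frac1{s^2+l_1s+l_0},\qquad C_R=k_0+\sum_{i=1}^m\frac{k_i}{s+p_i},\qquad 0=p_1<\dots<p_m,
\]
where $l_1$, $l_0+k_0$ and $k_1,\dots,k_m$ are positive. For $\xi=[0,\ l_1,\ 1,\ l_1l_0,\ 0]^T$ one has $\xi\cdot\NL=0$ and
\[
\xi\cdot\NR=l_1(l_0+k_0)+\sum_{i=1}^mk_i\frac{l_1p_i-\omega^2}{p_i^2+\omega^2}.
\]
This is positive for all $\omega>0$ if
\begin{equation}\label{E-ex1}
k_1+\dots+k_m<l_1(l_0+k_0).
\end{equation}
The base linear system is then stable. Indeed, a closed-loop pole $j\omega$ with $\omega>0$ would give $\NR=|C_R|^2\NL$, which contradicts the signs just found, and $s=0$ is not a pole. This remains true when $k_1,\dots,k_m$ are scaled by $\vartheta\in(0,1]$. For small $\vartheta$ all poles are stable, the one near the origin being $-\vartheta k_1/(l_0+k_0)+o(\vartheta)$. By continuity they are stable for $\vartheta=1$.

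Thus \eqref{E-ex1} gives exponential ISS for all $m$ and all $|\gamma|<1$. For the PCI ($m=1$), it is exactly the Routh condition of the base linear system. None of these loops satisfies the $H_\beta$ condition. To see this, take $x=(x_r,0)\ne0$ with $A_rx_r=0$. Since $P_{12}=-\beta C$ and $CB=0$, every $P$ in \eqref{E-P} has $x^TP\bar Ax=0$.
\end{example}

\begin{example}[An element of order $m$ with a delay]\label{X2}
Let $\cL=\ee^{-\tau s}/s$ and $C_R=k(1+s/m)^{-m}$, with $k,\tau>0$. Put $\eta=k(1+1/m)/2$ and $\xi=[-\tau-\eta,\ 1,\ 0,\ 0,\ \eta]^T$. Then $\xi\cdot\NL=\sin(\omega\tau)/\omega-\tau\le0$. The impulse response of $C_R/k$ is a probability density with second moment $1+1/m$. Hence $|C_R|\le k$, and $\cos y\ge1-y^2/2$ gives $\Re C_R\ge k-\eta\omega^2$. Therefore $\xi\cdot\NR\ge k-(\tau+\eta)k^2$, which is positive if
\[
k\tau+\tfrac12k^2(1+1/m)<1 .
\]
As in Example \ref{X1}, the retarded characteristic function $s(1+s/m)^m+k\ee^{-\tau s}$ has no imaginary roots in this range. It is stable for small $k$, hence throughout the range. So \eqref{E-main} holds for all $|\gamma|<1$, with the exact delay. For $m=3$ and $\tau=1$ this covers $k\le0.68$, while the base linear system loses stability at $k\approx0.88$.
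\end{example}

\begin{example}[The planar test for the PCI]\label{X3}
The feedthrough issue noted in \cite{HH25} affects the conclusion of \cite[Thm.~1]{DAH20}, and not only its derivation. Let
\[
C_R=1+\frac1{2s},\qquad \cL=\frac2{s^3+4s^2+6s+2}.
\]
There is no pole-zero cancellation, and the closed-loop polynomial is $(s+1)^4$. In the notation of Remark \ref{R2},
\[
\mathcal N_\Upsilon=\frac{\omega^8+4\omega^6+12\omega^4+6\omega^2+1}{\omega^2(\omega^6+4\omega^4+20\omega^2+4)}>0,
\]
so the loop is of Type I. For $r=d=0$ its flow is $\dot x_r=e$, $x_r=-(\partial^3+4\partial^2+6\partial+4)e$. Let $\mu=2+\sqrt3$, $\tau=1.3$ and $\varphi(\sigma)=\sigma(1-\sigma)(1+(\mu-1)\sigma)$. The function $e(t)=\ee^{-t}\varphi(t/\tau)$ solves the flow equations, is positive on $(0,\tau)$, and vanishes at both ends. Since $\varphi'(1)=-\mu\varphi'(0)$ and $\varphi''(1)=-\mu\varphi''(0)$,
\[
(e,\dot e,\ddot e)(\tau)=-\Lambda\,(e,\dot e,\ddot e)(0),\qquad\Lambda=\mu\ee^{-\tau}\approx1.017 .
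\]
With $y=2\sqrt3\,\tau+\tau^2$, the reset state satisfies $\tau^3x_r(0^+)=6(\mu-1)-y$ and $\tau^3x_r(\tau)=\ee^{-\tau}(6(\mu-1)+\mu y)$. Choose
\[
\gamma=-\mu\,\frac{6(\mu-1)-y}{6(\mu-1)+\mu y}\approx-0.963 .
\]
Then the whole state just after the reset at $\tau$ is $-\Lambda$ times the state at $0^+$. Repeating the arc gives an unbounded solution, with zero input and a reset at every zero of $e$. By Theorem \ref{T1}, this loop is not separated.
\end{example}

\section{Conclusion}\label{sec:5}

For a reset element of any order with the law $x_r\mapsto\gamma x_r$, $|\gamma|<1$, and a stable base linear loop, stability can be certified by separating two frequency response curves in $\R^5$. The test applies to strictly proper plants with delay and needs no dwell time. For minimal finite-dimensional plants it gives exponential ISS and captures every loop with a non-strict quadratic Lyapunov function, including loops outside the reach of the $H_\beta$ condition. The test is sufficient for stability, and necessity is not claimed. For reset matrices which are not multiples of the identity, Theorem \ref{T3} still uses a matrix inequality for the element, although not for the plant. Replacing that inequality by a graphical condition is left for future work.

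\begin{thebibliography}{99}
\bibitem{clegg} J. C. Clegg, ``A nonlinear integrator for servomechanisms,'' \emph{Trans. AIEE, Part II}, vol. 77, 1958.
\bibitem{book} A. Ba\~nos and A. Barreiro, \emph{Reset Control Systems}. Springer, 2012.
\bibitem{DAH23} A. A. Dastjerdi, A. Astolfi, and S. H. HosseinNia, ``Frequency-domain stability methods for reset control systems,'' \emph{Automatica}, vol. 148, 110737, 2023.
\bibitem{beker} O. Beker, C. V. Hollot, Y. Chait, and H. Han, ``Fundamental properties of reset control systems,'' \emph{Automatica}, vol. 40, 2004.
\bibitem{carrasco} J. Carrasco, A. Ba\~nos, and A. van der Schaft, ``A passivity-based approach to reset control systems stability,'' \emph{Systems \& Control Letters}, vol. 59, 2010.
\bibitem{nesic} D. Ne\v{s}i\'c, L. Zaccarian, and A. R. Teel, ``Stability properties of reset systems,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{eijnden} S. van den Eijnden, T. Chaffey, T. Oomen, and W. P. M. H. Heemels, ``Scaled graphs for reset control system analysis,'' \emph{European J. Control}, 2024.
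\bibitem{krebbekx} J. P. J. Krebbekx, R. T\'oth, and A. Das, ``Reset controller analysis and design for unstable linear plants using scaled relative graphs,'' arXiv:2506.13518, 2025.
\bibitem{mercader} P. Mercader, J. Carrasco, and A. Ba\~nos, ``IQC analysis of reset control systems with time-varying delay,'' \emph{Int. J. Control}, 2019.
\bibitem{zhang} X. Zhang and L. Freidovich, ``Input-to-state stability of reset-integral sliding mode control for linear systems,'' arXiv:2608.03802, 2026.
\bibitem{DAH20} A. A. Dastjerdi, A. Astolfi, and S. H. HosseinNia, ``A frequency-domain stability method for reset systems,'' arXiv:2005.02887, 2020.
\bibitem{HH25} S. A. Hosseini and S. H. HosseinNia, ``Frequency domain stability and convergence analysis for general reset control systems architecture,'' arXiv:2502.09309, 2025.
\bibitem{WT} J. C. Willems and H. L. Trentelman, ``On quadratic differential forms,'' \emph{SIAM J. Control Optim.}, vol. 36, 1998.
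\bibitem{meissen} C. Meissen, L. Lessard, M. Arcak, and A. Packard, ``Compositional performance certification of interconnected systems using ADMM,'' arXiv:1410.2006, 2014.
\bibitem{jokic} A. Joki\'c and I. Naki\'c, ``On structured Lyapunov functions and dissipativity in interconnected LTI systems,'' arXiv:1905.05854, 2019.
\bibitem{hale} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{yak} V. A. Yakubovich, ``A frequency theorem in control theory,'' \emph{Siberian Math. J.}, vol. 14, 1973.
\end{thebibliography}
\end{document}
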